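# A Short Proof that Time-to-Go Dispatch Maximises the Flexibility of Discharge-Only Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite fleet of storage devices that have constant power ratings, cannot recharge, and must jointly follow a measurable power request. Evans, Tindemans and Angeli showed that giving priority to the devices with the longest time-to-go leaves, at every instant, the largest possible set of feasible future requests. We give a short, self-contained proof, including existence and uniqueness of the closed-loop trajectory in integral form. The proof writes this trajectory down explicitly, as the slopes of the concave envelope of finitely many points in the plane. Optimality follows because, for any feasible request, no point lies higher than the rightmost one.

## I. Introduction

### A. Background

Electricity systems increasingly rely on storage to cover shortfalls in supply. When the storage is spread over many devices, the division of a request among them matters: an emptied device takes its power rating out of the fleet, however much energy remains elsewhere. Evans, Tindemans and Angeli [1] proved that, without recharging, one feedback policy is best against all future requests at once. It draws first on the devices that could run longest at full power. The same rule is now used in resource adequacy studies [2].

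Several arguments for its optimality are available. The proof in [1] builds the closed-loop trajectory between successive mergers of groups of devices. It then compares this trajectory with a competitor, by induction over the times at which devices empty. The same authors later characterised the feasible requests by an energy-power curve [3] and showed that the policy minimises unserved energy [4].

The shortest earlier argument known to us is that of Cruise and Zachary [5, Theorem 2 and Remark 2]. Taking the trajectory as given, they note that it preserves the order of the devices. They then split the fleet into devices that are exhausted and devices that are not, and show that each part delivers as much as it can. Zachary et al. [6] unify these results, again starting from order preservation, and report that the policy also arose in water management.

Each of these arguments needs the trajectory to be constructed first and analysed afterwards. Our contribution is to replace both stages by one formula, which is checked by a single differentiation. The formula gives existence, has the ordering built in, and reduces optimality to one line of inequalities. No induction, switching times or partition into exhausted and surviving devices is needed.

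The ingredients have precedents:

- Describing coalescing motion by the slopes of an envelope is classical for sticky particles [7], [8]. The same construction solves isotonic regression [9].
- The closest statement for storage is [6, (2.8)–(2.9)], a differential inequality derived from the policy. For feasible requests our formula is implicit in it. We argue in the opposite direction, from the formula to the policy.
- Allowing negative stored energy during the analysis appears in [4].
- Our uniqueness argument is the usual one for monotone operators [10].
- A version of our energy bound, and the final step of joining two requests, are in [1].

Section II sets out the model and Section III states the results, whose proofs are in the Appendix. Section IV compares the argument with earlier ones, Section V gives an example, and Section VI concludes.

## II. Problem Formulation

### A. Assumptions

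We work in the setting of [1]:

1. There are finitely many devices, each with finite energy and a constant positive power rating.
2. Devices only discharge, so they do not charge one another.
3. Requests are non-negative and must be met exactly.
4. Energy means extractable energy, which accounts for unequal efficiencies.

Signals are Lebesgue measurable, and differential equations are understood in integral form.

### B. Mathematical formulation

Device $i\in\{1,\dots,n\}$ has rating $\bar p_i>0$. Its state is its *time-to-go*, that is, its energy divided by $\bar p_i$. We write
$$
P\doteq\operatorname{diag}(\bar p),\qquad \mathcal U\doteq[0,\bar p_1]\times\dots\times[0,\bar p_n].
$$
A *reference* is a measurable function $P^r:[0,\infty)\to[0,\infty)$. Its truncation $P^r_{[0,T)}$ agrees with it before time $T$ and is zero from then on.

**Definition II.1.** A trajectory $z(\cdot)$ *fulfils* $P^r$ from $x\in[0,\infty)^n$ if there is a measurable input $u(\cdot)$ such that, for all $t\ge0$,
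$$
u(t)\in\mathcal U,\qquad 1^Tu(t)=P^r(t),\qquad z(t)=x-P^{-1}\int_0^tu(\tau)\,d\tau\ \ge\ 0 .
$$
The *feasible set* $\mathcal F_x$ consists of the references that some trajectory fulfils from $x$.

The *future flexibility* of two states is compared by inclusion of their feasible sets. The greatest attainable *time to failure* is
$$
\Theta_x(P^r)\doteq\sup\{T:\ P^r_{[0,T)}\in\mathcal F_x\}.
$$

## III. Optimal Feedback Policy

In a state $y$, call a maximal set of devices with equal time-to-go a *group*. The policy of [1] loads the groups in descending order until the request $d$ is met, running all members of a group at the same fraction of their ratings. With
$$
\alpha_i\doteq\sum_{j:\,y_j>y_i}\bar p_j,\qquad \beta_i\doteq\sum_{j:\,y_j\ge y_i}\bar p_j,
$$
it is given by
$$
\kappa_i(y,d)\doteq\bar p_i\,\frac{\min\{d,\beta_i\}-\min\{d,\alpha_i\}}{\beta_i-\alpha_i}. \tag{1}
$$
The fraction is $1$ if $d\ge\beta_i$, is $0$ if $d\le\alpha_i$, and is $(d-\alpha_i)/(\beta_i-\alpha_i)$ otherwise. These are the three cases listed in [1]. The sum over groups telescopes, so
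$$
\kappa(y,d)\in\mathcal U,\qquad 1^T\kappa(y,d)=\min\{d,1^T\bar p\}. \tag{2}
$$
The closed loop is
$$
\dot z(t)=-P^{-1}\kappa\big(z(t),P^r(t)\big),\qquad z(0)=x. \tag{3}
$$
We use (1) on all of $\mathbb R^n$, so non-negativity of the state is something to be proved.

We now write down the solution. Label the devices once and for all so that $x_1\ge\dots\ge x_n$, and for $k=0,\dots,n$ put
$$
c_k\doteq\sum_{i\le k}\bar p_i,\qquad
A_k(t)\doteq\sum_{i\le k}\bar p_ix_i-\int_0^t\min\{P^r(\tau),c_k\}\,d\tau. \tag{4}
$$
Thus $A_k(t)$ is the energy, possibly negative, that the first $k$ devices would hold had they always carried as much of the request as their ratings allow.

Let $H_t$ be the *concave envelope* of the $n+1$ points $(c_k,A_k(t))$, meaning the least concave function on $[0,c_n]$ that passes on or above them. Its graph is the upper boundary of their convex hull. Each of its *edges*, or maximal straight pieces, therefore joins two of the points. Define
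$$
z_i^*(t)\doteq\text{the slope of }H_t\text{ on }[c_{i-1},c_i]. \tag{5}
$$

**Lemma III.1.** *For every initial state and every reference, $z^*$ is the unique solution of (3) in $\mathbb R^n$.*

Feasibility of the reference keeps these slopes non-negative.

**Lemma III.2.** *If $P^r\in\mathcal F_x$, then $z^*$ fulfils $P^r$ from $x$.*

This yields the main theorem of [1], numbered III.7 there.

**Theorem III.3.** *Policy (1) maximises future flexibility. That is, let $T\ge0$, and let $\tilde z$ be any trajectory that fulfils $P^r$, or merely $P^r_{[0,T)}$, from $x$. Then $z^*(T)\ge0$ and*
$$
\mathcal F_{z^*(T)}\supseteq\mathcal F_{\tilde z(T)}.
$$

By (4), the trajectory $z^*$ up to time $T$ depends only on $P^r_{[0,T)}$. Applying Lemma III.2 to the feasible truncations therefore gives the following.

**Corollary III.4.** *For every reference, policy (1) meets the request with non-negative state throughout $[0,\Theta_x(P^r))$. It therefore maximises time to failure.*

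## IV. Interpretation of the Results

### A. Where the simplification comes from

The fraction in (1) is the slope of a chord of $c\mapsto\min\{d,c\}$. The state in (5) is the slope of a chord through two of the points (4), over the same interval. Since $\dot A_k=-\min\{P^r,c_k\}$, the first slope is minus the time derivative of the second. A merger of two groups is just a point ceasing to be a corner of the envelope, and requires no separate treatment.

| Task | Proof in [1] | Proof in [5] | This proof |
|---|---|---|---|
| Obtain the trajectory | Built merger by merger | Taken as given | Differentiate (5) |
| Keep the devices in order | Deduced from the dynamics | Deduced from the dynamics | Automatic, by concavity |
| Exclude early failure | Induction over emptying times | Split into exhausted and other devices | The rightmost point is highest |

The last step of [5] is itself brief once the trajectory and its ordering are granted. The saving here is in the complete argument, where the calculation that gives existence also supplies everything we need to know about the trajectory.

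### B. Other known results

Inequality (A.2) of the Appendix also gives the support property [1, Lemma III.5], which our proof does not use. Let $\tilde z$ fulfil $P^r$, and let the empty devices in $z^*(t)$ be $a+1,\dots,n$, with $a<n$. The last edge of $H_t$ is horizontal, so $A_a(t)=A_n(t)$. Then (A.2) with $k=a$ forces $\tilde z_i(t)=0$ for all $i>a$. Hence the policy also maximises the total rating of the non-empty devices.

Likewise, if $P^r\le c_n$ then
$$
A_n(t)-A_k(t)=\sum_{i>k}\bar p_ix_i-\int_0^t\max\{P^r(\tau)-c_k,0\}\,d\tau .
$$
Such a reference is feasible exactly when these quantities are non-negative for all $k$ and $t$. This is the energy-power test of [3], [6], evaluated at the power levels $c_k$.

### C. Conventions

The next two remarks are not needed for the proofs. They connect our conventions with others in use.

**Remark IV.1.** In [1] the dynamics are read with right derivatives. For right-continuous references, including stepwise ones, $z^*$ satisfies (3) in that sense at every instant. Indeed, by (1) and (3) each gap $z_i^*-z_{i+1}^*\ge0$ is continuous and non-increasing, so the groups are constant on some interval $[t,t+\varepsilon)$. The input is then right-continuous at $t$.

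**Remark IV.2.** In [5], [6] empty devices are explicitly switched off. For feasible references this gives the same trajectory. Since $\dot z_i^*=0$ almost everywhere on $\{z_i^*=0\}$, the trajectory $z^*$ also solves the modified closed loop. For $y\ge0$ the modified policy maximises $y^Tu$ over $u\in\mathcal U$ with $1^Tu\le d$, so the uniqueness argument of the Appendix applies to it as well.

## V. Numerical Demonstration

Take $\bar p=(1,2,1)$ kW, $x=(4,2,1)$ h and a constant request of 2 kW. The four points are
$$
(0,0),\qquad(1,\,4-t),\qquad(3,\,8-2t),\qquad(4,\,9-2t).
$$
Each row below is computed directly from these points, without simulating earlier times.

| $t$ (h) | $(A_1,A_2,A_3)$ (kWh) | Edges of $H_t$ lie over | $z^*(t)$ (h) |
|---|---|---|---|
| 1 | $(3,6,7)$ | $[0,1],[1,3],[3,4]$ | $(3,\frac32,1)$ |
| 3 | $(1,2,3)$ | $[0,1],[1,4]$ | $(1,\frac23,\frac23)$ |
| 4 | $(0,0,1)$ | $[0,4]$ | $(\frac14,\frac14,\frac14)$ |
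| 4.5 | $(-\frac12,-1,0)$ | $[0,4]$ | $(0,0,0)$ |

The rightmost point is highest until $t=4.5$ h, which is therefore the time to failure. Sharing the request among the non-empty devices in proportion to their ratings fails at 3.5 h, with 2 kWh left in the first device.

## VI. Conclusions and Future Work

For a finite discharge-only fleet, the state under time-to-go dispatch is the list of slopes of an explicit concave envelope. This description gives a short and complete proof that the policy maximises future flexibility and time to failure. It would be useful to know whether a similar formula holds when recharging or limited device availability is allowed. We make no claim about those cases.

## Appendix

We use one elementary fact: *two Lipschitz functions of time have the same derivative at almost every time at which they agree.* Indeed, their difference is differentiable almost everywhere. A zero at which its derivative is non-zero is isolated, and there are at most countably many isolated zeros.

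### A. Proof of Lemma III.1

*Existence.* At $t=0$ consecutive points are joined by slopes $x_1\ge\dots\ge x_n$, so $z^*(0)=x$. Each $A_k$ is Lipschitz, and moving the points vertically by at most $\varepsilon$ moves their envelope by at most $\varepsilon$. Hence $z^*$ is Lipschitz.

By concavity, $z_1^*(t)\ge\dots\ge z_n^*(t)$, and the groups of $z^*(t)$ correspond to the edges of $H_t$. So if the group of device $i$ at time $t$ is $\{a+1,\dots,b\}$, then $\alpha_i=c_a$, $\beta_i=c_b$ and
$$
z_i^*(t)=\frac{A_b(t)-A_a(t)}{c_b-c_a}. \tag{A.1}
$$
For each of the finitely many triples $(i,a,b)$, both sides are Lipschitz functions of $t$. By the fact above, outside a single null set of times we may differentiate (A.1) wherever it holds. This gives
$$
\dot z_i^*(t)=-\frac{\min\{P^r(t),c_b\}-\min\{P^r(t),c_a\}}{c_b-c_a}
=-\frac{\kappa_i\big(z^*(t),P^r(t)\big)}{\bar p_i}
$$
for almost every $t$. Since $z^*$ is Lipschitz, it solves (3).

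*Uniqueness.* In any state $y$ there is a level $\theta$ such that $\kappa=\kappa(y,d)$ runs the devices above $\theta$ at full power and leaves those below it idle. So every $u\in\mathcal U$ with $1^Tu=1^T\kappa$ satisfies
$$
y^T(\kappa-u)=\sum_i(y_i-\theta)(\kappa_i-u_i)\ge0 .
$$
Let $z,w$ solve (3), with inputs $u,v$. These inputs have equal sums by (2), so almost everywhere
$$
\frac{d}{dt}\,(z-w)^TP(z-w)=-2z^T(u-v)-2w^T(v-u)\le0 .
$$
As $z(0)=w(0)$, we get $z=w$. ∎

### B. Proof of Lemma III.2

Let $\tilde z$ fulfil $P^r$ from $x$. Then $P^r\le c_n$, so by (2) the policy delivers exactly $P^r$ within the ratings. It remains to show that $z^*\ge0$.

Along $\tilde z$, the first $k$ devices deliver at most $\min\{P^r,c_k\}$, with equality for $k=n$. Since $\tilde z\ge0$, for all $k$ and $t$ we have
$$
A_k(t)\ \le\ \sum_{i\le k}\bar p_i\tilde z_i(t)\ \le\ \sum_{i\le n}\bar p_i\tilde z_i(t)\ =\ A_n(t). \tag{A.2}
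$$
No point is higher than the rightmost one. The last edge of $H_t$ therefore has non-negative slope, and by concavity so has every edge. ∎

### C. Proof of Theorem III.3

Take any $Q\in\mathcal F_{\tilde z(T)}$; this set is non-empty, as it contains the zero reference. Let $R(t)=P^r(t)$ for $t<T$ and $R(t)=Q(t-T)$ for $t\ge T$. Following $\tilde z$ until time $T$, and then a trajectory that fulfils $Q$, shows that $R\in\mathcal F_x$.

By Lemma III.2, the closed-loop trajectory for $R$ fulfils $R$. Its state at time $T$ is $z^*(T)$, because $R$ and $P^r$ give the same values $A_k(T)$. Hence $z^*(T)\ge0$, and the remainder of that trajectory fulfils $Q$ from $z^*(T)$. Thus $Q\in\mathcal F_{z^*(T)}$. ∎
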